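\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepack{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\fail}{fail}

\title{Amplifying label differential privacy via relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when more data can be traded for more \emph{label differential privacy}. Under ordinary differential privacy subsampling always makes this trade possible, but subsampling fails when features are public. For every number of labels $K$ and every $\eps$ we identify a threshold $c_K(\eps)$, equal to $\log\cosh(\eps/2)$ for binary labels. Suppose an $\eps$-label private mechanism solves an arbitrary statistical task from $n$ examples, with failure probability exponentially smaller than $e^{-c_K(\eps)n}$. Then for every $\eps'\le1$ the task can be solved $\eps'$-privately from $O(n/\eps')$ examples, the rate of subsampling. With any smaller constant the statement is false, even given unlimited data. We deduce a gap theorem: as $\eps\to0$, the sample complexity of every task is $O(1)$, $\Theta(1/\eps)$ or $\Omega(1/\eps^2)$, outside at most two confidence levels. Essentially every rate above $1/\eps^2$ occurs, and the gap disappears for infinite label sets. Finally, we show that clustering is complete for the rate $O(1/\eps)$: every task that admits this rate can be solved at this rate from the features and noisy per-cluster label counts.
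\end{abstract}

\section{Introduction}

A basic fact about differential privacy is that the privacy parameter can be bought down with data. If a mechanism is $\eps$-private on $n$ examples, with $\eps\le 1$, then running it on $n$ random examples out of $N$ is $O(\eps n/N)$-private, and its behavior on i.i.d.\ data is unchanged \cite{KLNRS,BBG}. So the set of privately solvable statistical tasks does not depend on $\eps$, and each of them needs only $O(1/\eps)$ examples.

\emph{Label differential privacy} \cite{CH} protects the labels of a dataset and treats its features as public. Esfandiari, Mirrokni, Syed and Vassilvitskii \cite[Section 5.1]{EMSV} observed that subsampling does not amplify it. For example, suppose a retailer publishes $n$ customer profiles, each with a purchase bit protected by randomized response \cite{Warner}. It does not help to draw the customers from a larger pool, because the output shows who was drawn. Esfandiari et al.\ recovered amplification for one randomizer by giving each example the noisy label of another example in its cluster. Their accuracy guarantee requires clusters with nearly homogeneous labels.

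This leaves the general question open. Which label private mechanisms can be amplified, and how can sample complexity depend on $\eps$? Two rates are familiar: $1/\eps$ from the exponential mechanism \cite{BNS}, and $1/\eps^2$ from randomized response \cite{EMSV}. We answer both questions for arbitrary tasks, with no assumption on how labels depend on features.

Our approach is to subsample and then \emph{relabel}. The labels of the subsample are replaced by draws from a predictor, which is chosen privately using the whole dataset. No predictor need be accurate, since the labels may be a random function of the features. We show that, for any given mechanism, the predictor can be chosen so that whatever it misses looks to that mechanism like independent noise. A private mechanism depends only weakly on such noise, and we compute exactly how weakly.

\begin{table}[t]
\centering
\begin{tabular}{l|c|l}
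Given mechanism on $n$ examples & Examples for privacy $\eps'$ & Reference\\
\hline
Ordinary $\eps$-DP, $\eps\le1$ & $O(n\eps/\eps')$ & Subsampling \cite{KLNRS}\\
\hline
Label DP, failure $e^{-(c_K(\eps)+a)n}$ & $O(n/\eps')$ & Corollary \ref{cor:amp}\\
Label DP, failure $e^{-(c_K(\eps)-a)n}$ & may be infinite & Theorem \ref{thm:sharp}\\
Label DP, $\eps^2n$ small & $O(n^2/\eps')$ & Theorems \ref{thm:privacy}--\ref{thm:approx}\\
Label DP, $K=\infty$, failure $e^{-\eps n/2}$ & may be infinite & Theorem \ref{thm:infinite}
\end{tabular}
\caption{When privacy can be amplified. Here $a>0$ is any small constant. The second row hides factors depending on $K$ and $\eps/a$. The fourth hides factors depending on $K$ and the allowed increase in failure probability.}
\label{tab:results}
\end{table}

{\bf Our contributions:} Table \ref{tab:results} gives an overview.
\begin{itemize}\itemsep=0in
\item In Section \ref{sec:central} we amplify any label private mechanism, while multiplying its failure probability by about $e^{c_K(\eps)n}$. Two gap theorems follow. The error exponent of a task is either at most $c_K(\eps)\le\eps^2/8$ for all $\eps$, or is $\Omega(\eps)$ as $\eps\to0$. Its sample complexity cannot lie strictly between $1/\eps$ and $1/\eps^2$, except possibly at a critical confidence level.
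\item In Section \ref{sec:cluster} we show that the same guarantee can be obtained from noisy per-cluster label counts, from uniform randomized response, or from ordinary differential privacy with public unlabeled data. The first and third characterize the tasks of complexity $O(1/\eps)$.
\item In Section \ref{sec:lower} we show that $c_K(\eps)$ is the exact threshold for every $K$ and $\eps$, that there are no further gaps above $1/\eps^2$, and that the label set must be finite.
\end{itemize}
All results concern sample size. Our mechanisms are not computationally efficient.

\section{Related work}

Label private learning was introduced by Chaudhuri and Hsu \cite{CH}. Rates are known for specific problems, including VC classes \cite{BNS}, nonparametric learning \cite{Zhao} and locally private convex optimization \cite{Chua}. When the goal is to minimize a bounded loss, the rate $1/\eps$ can be reached by building finitely many candidates from unlabeled data and selecting one privately \cite{BNS,ABM}. That argument needs a way to score candidate answers. Ours needs none, and applies to every property of the output at once. Label randomizers guided by clusters or learned priors appear in \cite{EMSV,Ghazi}. Mahloujifar et al.\ \cite{Mahloujifar} modify noisy gradient descent so that it benefits from subsampling when some attributes are public. We know of no earlier amplification or gap theorem for general label private mechanisms.

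We use several known ideas. A private mechanism reveals $O(\eps^2n)$ information about independent inputs \cite{MMPRTV,DFHPRR}, which underlies the link between privacy and replicability \cite{Bun}. The difficulty here is that, given the features, the labels are independent only for someone who already knows the distribution. Pinning lemmas \cite{Montanari,RT} remove dependence by revealing random coordinates, and Lemma \ref{lem:decouple} can be viewed as a private pinning lemma. Its proof combines the optimality condition for mixture likelihoods \cite{Lindsay}, the connection between rate-distortion theory and the exponential mechanism \cite{Mir}, and a sequential comparison in the style of Marton \cite{Marton}. The quantity maximized in Definition \ref{defn:barrier} is the zero-rate sphere-packing exponent of a channel \cite{SGB}.

\section{Preliminaries}

The feature space $\CX$ and all output spaces are standard Borel. The label set $\CY$ has $2\le K<\infty$ elements, except in Theorem \ref{thm:infinite}. Logarithms are natural and $\TV$ is total variation distance. We write a dataset as $D=(\bx,\by)$, and $D_I=(\bx_I,\by_I)$ is its restriction to a tuple $I$ of indices. A function on $\CY^n$ is \emph{$w$-Lipschitz} if changing one coordinate changes its value by at most $w$.

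A mechanism $M$ is \emph{$(\eps,\delta)$-label private} if $\Pr[M(D)\in B]\le e^\eps\Pr[M(D')\in B]+\delta$ for all events $B$ and all $D,D'$ that differ in one label. We omit $\delta$ when it is zero.

\begin{defn}[Task]
A \emph{task} is a family of distributions $\CP$ on $\CX\times\CY$, together with a set $B_\CP$ of wrong answers for each. The \emph{failure probability} of a mechanism on $n$ examples is $\sup_\CP\Pr_{D\sim\CP^n}[M(D)\in B_\CP]$.
\end{defn}

This covers learning, estimation, testing and data release. Let $\fail(n,\eps)$ be the infimum of the failure probability over $\eps$-label private mechanisms. The \emph{error exponent} is $\CE(\eps)=\limsup_n\frac1n\log(1/\fail(n,\eps))$. The \emph{sample complexity} $n_\gamma(\eps)$ is the least $n\ge1$ for which some such mechanism has failure probability at most $\gamma$, or $\infty$ if there is none.

\begin{defn}[Amplification threshold]\label{defn:barrier}
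Let
\[
c_K(\eps)=\sup_{q,R}\ -\log\sum_o\prod_{y\in\CY}R(o|y)^{q(y)},
\]
where $q$ ranges over distributions on $\CY$, and $R$ ranges over randomizers with finitely many outputs that satisfy $0<R(o|y)\le e^\eps R(o|y')$ for all $o,y,y'$.
\end{defn}

Lemma \ref{lem:constant} shows that $\log\cosh(\eps/2)=c_2(\eps)\le c_K(\eps)\le\eps^2/8$.

\section{Centralized mechanism}
\label{sec:central}

We are given a mechanism $M$ on $n$ examples and a dataset of $N\ge2n$ examples. For parameters $\theta\in(0,1]$ and $\eta\in(0,1)$, set
\begin{equation}\label{eq:params}
t=\frac4{\theta^2}\log\frac{4K^n}{\eta},\qquad
s=n\theta+\sqrt{2n\log\frac4\eta},\qquad
\Lambda=n\,c_K(\eps)+\eps s .
\end{equation}

A \emph{predictor} $\bq=(q_1,\dots,q_N)$ assigns a label distribution to each example. For a distribution $q$ on $\CY$, let $\bar q$ be the average of $q$ and the uniform distribution. We score predictors by a smoothed cross-entropy:
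\[
\ell(q,y)=-\frac12\log\bar q(y)-\frac1{2K}\sum_{y'}\log\bar q(y'),\qquad
L(\bq,\by)=\frac1N\sum_{i=1}^N\ell(q_i,y_i).
\]
A \emph{prior} $\mu$ is a finitely supported distribution on predictors. The exponential mechanism \cite{MT} with prior $\mu$ samples from $\rho_{\mu,\by}(\bq)\propto\mu(\bq)e^{-tL(\bq,\by)}$.

Algorithm \ref{alg} has two further ingredients, both constructed in Appendix \ref{app:central}. One is a distribution $W_\bx$ over priors, which solves a finite zero-sum game determined by $M$ and the features. The other is a map $r$ from label distributions to label distributions, which is needed only to attain the exact constant.

\begin{algorithm}
\caption{Relabeling mechanism $M'$}\label{alg}
\begin{algorithmic}[1]
\Statex {\bf Parameters:} Mechanism $M$ on $n$ examples; $\theta\in(0,1]$; $\eta\in(0,1)$.
\Statex {\bf Input:} Dataset $(\bx,\by)$ of $N\ge2n$ examples.
\State Draw a prior $\mu\sim W_\bx$. \hfill\textit{// Uses features only.}
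\State Draw a predictor $\bq\sim\rho_{\mu,\by}$. \hfill\textit{// The only step that reads labels.}\label{line:select}
\State Draw a uniformly random tuple $I=(i_1,\dots,i_n)$ of distinct indices.
\State Draw $\tilde y_j\sim r(q_{i_j})$ independently for $j=1,\dots,n$.
\State {\bf return} $M(\bx_I,\tilde\by)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Privacy]\label{thm:privacy}
Algorithm \ref{alg} is $\eps'$-label private with $\eps'=t\log(K+1)/N$.
\end{thm}

The privacy parameter thus decays as $1/N$. The next theorem compares the output with that of plain subsampling, on every dataset.

\begin{thm}[Utility]\label{thm:utility}
If $M$ is $\eps$-label private, then $W$ and $r$ can be chosen so that, for every dataset $D$ of size $N$ and every event $B$,
\[
\Pr[M'(D)\in B]\le e^\Lambda\Pr[M(D_I)\in B]+\eta,
\]
where $I$ is a uniformly random tuple of $n$ distinct indices. In particular, for every distribution $\CP$,
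\begin{equation}\label{eq:utility}
\Pr_{D\sim\CP^N}[M'(D)\in B]\le e^\Lambda\Pr_{D\sim\CP^n}[M(D)\in B]+\eta .
\end{equation}
\end{thm}

If $\eps^2n$ is small and $\theta=n^{-1/2}$, then $\Lambda$ is small, and the two outputs are close in total variation. In this regime the given mechanism only needs approximate privacy.

\begin{thm}[Utility for approximate privacy]\label{thm:approx}
If $M$ is $(\eps,\delta)$-label private with $\eps\le1$, then $W$ and $r$ can be chosen so that, for every dataset $D$ of size $N$,
\[
\TV\big(M'(D),M(D_I)\big)\le(\eps+\sqrt{2\delta})(\sqrt{2n}+s)+\eta .
\]
\end{thm}

\subsection{Discussion}

Running $M$ on dummy labels gives \eqref{eq:utility} with $\eps n$ in place of $\Lambda$. This is useless for any task that needs labels, since their failure probabilities are not much below $e^{-\eps n}$. Theorem \ref{thm:utility} lowers the exponent to roughly $\eps^2n/8$ or less, which is enough to amplify.

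\begin{cor}[Amplification]\label{cor:amp}
Let $0<a\le\eps$. Suppose an $\eps$-label private mechanism solves a task from $n$ examples with failure probability at most $e^{-(c_K(\eps)+3a)n}$. Then for every $\eps'\le1$, an $\eps'$-label private mechanism solves it from
\[
N=\left\lceil\Big(\frac{4\eps^2}{a^2}\log K+2\Big)\log(K+1)\cdot\frac n{\eps'}\right\rceil
\]
examples with failure probability at most $e^{-an}+4e^{-a^2n/(2\eps^2)}$.
\end{cor}

\begin{cor}[Gap in error exponents]\label{cor:exponent}
For every task, either $\CE(\eps)\le c_K(\eps)$ for all $\eps>0$, or there is $b>0$ such that $\CE(\eps)\ge b\eps$ for all $\eps\le1$.
\end{cor}

The linear rate cannot be improved. If two distributions in the task have the same feature marginal and no common right answer, group privacy gives $\fail(N,\eps')\ge1/(1+e^{\eps'N})$. Failure probability $e^{-\Omega(n)}$ then requires $N=\Omega(n/\eps')$. An example is deciding whether binary labels are all $0$ or all $1$. There the exponential mechanism has exponent $\eps/2$, which exceeds $c_2(\eps)$ for every $\eps$.

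\begin{cor}[Gap in sample complexity]\label{cor:gap}
For every task there are $0\le\gamma_1\le\gamma_2\le1$ such that, as $\eps\to0$,
\[
n_\gamma(\eps)=\begin{cases}
\Omega(1/\eps^2)&\text{if }0<\gamma<\gamma_1,\\
\Theta(1/\eps)&\text{if }\gamma_1<\gamma<\gamma_2,\\
O(1)&\text{if }\gamma_2<\gamma<1.
\end{cases}
\]
For $\gamma<\gamma_1$, even $(\eps,\delta)$-label private mechanisms need $\Omega(1/(\eps^2+\delta))$ examples.
\end{cor}

So any upper bound of order $o(1/\eps^2)$ improves automatically to $O(1/\eps)$, at an arbitrarily small cost in confidence.

\section{Cluster-based and other mechanisms}
\label{sec:cluster}

Algorithm \ref{alg} reads labels only to select a predictor, and this step tolerates error. It can therefore be carried out in more restrictive models. A \emph{clustering mechanism} partitions the examples using only their features and independent randomness, adds Laplace noise to the count of each label in each cluster, and makes no other use of the labels. This is the first stage of the centralized mechanism of \cite{EMSV}, followed by arbitrary post-processing.

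\begin{thm}[Restricted implementations]\label{thm:models}
Let $M$ be $\eps$-label private on $n$ examples, and let $\eps'\le1$. There is $C=C(n,K,\theta,\eta)$ such that \eqref{eq:utility}, with $\eta$ multiplied by an absolute constant, is achieved by each of the following.
\begin{enumerate}\itemsep=0in
\item[(a)] An $\eps'$-label private clustering mechanism with at most $C$ clusters and $C/\eps'$ examples.
\item[(b)] A mechanism that sees labels only through uniform randomized response with parameter $\eps'$, and uses $\lceil((K+1)\,t\log(K+1)/\eps')^2\rceil$ examples.
\item[(c)] A mechanism that uses $n$ public unlabeled examples and at most $C/\eps'$ labeled examples, and is $\eps'$-differentially private under replacement of an entire labeled example.
\end{enumerate}
\end{thm}

\begin{cor}[Completeness of clustering]\label{cor:complete}
The following properties of a task are equivalent.
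\begin{enumerate}\itemsep=0in
\item[(i)] For every $\gamma>0$, $n_\gamma(\eps)=O(1/\eps)$.
\item[(ii)] For every $\gamma>0$, this rate is achieved by clustering mechanisms whose number of clusters is bounded independently of $\eps$.
\item[(iii)] For every $\gamma>0$, this rate is achieved under ordinary $\eps$-differential privacy, given a number of public unlabeled examples that is independent of $\eps$.
\end{enumerate}
\end{cor}

The clusters here need not have homogeneous labels. They are adapted to the mechanism being simulated, and our bound on their number is doubly exponential in $t$. In contrast, part (b) removes the trusted curator at polynomial cost.

\section{Lower bounds}
\label{sec:lower}

Our first result shows that the constant in Theorem \ref{thm:utility} and Corollaries \ref{cor:amp} and \ref{cor:exponent} is exact.

\begin{thm}[Sharpness of the threshold]\label{thm:sharp}
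For all $K\ge2$, $\eps>0$ and $a\in(0,1)$, there is a task with $K$ labels such that $\fail(n,\eps)\le e^{-(c_K(\eps)-a)n}$ for all large $n$, while $\fail(N,\eps')\ge1-a$ for every $N$ and every $\eps'\le a/\eps$.
\end{thm}

Next, the first case of Corollary \ref{cor:gap} cannot be refined.

\begin{thm}[Rates above the gap]\label{thm:hierarchy}
Let $f:(0,1]\to(0,\infty]$ be such that $\alpha^2f(\alpha)$ is nonincreasing and at least $8$. There is a task with binary labels such that, for all $\eps\le1$ and $\gamma\le1/2$,
\[
f(\eps)\le n_\gamma(\eps)\le\left\lceil\max\left\{f(\eps/4),\ 50\eps^{-2}\log(1/\gamma)\right\}\right\rceil .
\]
\end{thm}

In particular $\Theta(\eps^{-p})$ occurs for every real $p\ge2$. In both theorems the task is to name a list of individuals and predict their labels better than chance.

\begin{thm}[Infinitely many labels]\label{thm:infinite}
For every nondecreasing integer sequence with $1\le k(n)\le n$, there is a task with a countable label set such that, for all $n$ and $\eps$,
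\[
\frac1{1+e^{\eps k(n)}}\le\fail(n,\eps)\le e^{-\eps k(n)/2}.
\]
\end{thm}

The choice $k(n)=\lceil n^{2/3}\rceil$ gives $n_\gamma(\eps)=\Theta(\eps^{-3/2})$ for all $\gamma<1/2$, which is inside the gap. The choice $k(n)=\min\{n,n_0\}$ gives a task that $n_0$ examples solve with failure probability $e^{-\eps n_0/2}$, but whose failure probability is at least $1/3$ at every sample size once the privacy parameter is below $(\log2)/n_0$.

\section{Conclusion}

Relabeling takes the place of subsampling for label privacy, at a cost of exactly $c_K(\eps)$ per example in the logarithm of the failure probability. This separates tasks into those that noisy cluster counts can solve at rate $1/\eps$, and those whose rate is no better than the $1/\eps^2$ of randomized response. Two questions remain. Our sample size matches subsampling for fixed $\eps$, but we do not know whether $\tilde O(n\eps/\eps')$ examples suffice when $\eps$ shrinks with $n$. We also do not know for which mechanisms the prior can be found efficiently.

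\appendix

\section{Analysis of the centralized mechanism}
\label{app:central}

We use the Azuma--Hoeffding inequality in the following form. Suppose each of $n$ adapted variables lies, given the past, in an interval of length $w$. Then their sum exceeds the sum of their conditional means by $\lambda$ or more with probability at most $e^{-2\lambda^2/(nw^2)}$.

\subsection{The amplification threshold}

\begin{lem}\label{lem:constant}
$\log\cosh(\eps/2)=c_2(\eps)\le c_K(\eps)\le\eps^2/8$.
\end{lem}
\begin{proof}
Hoeffding's lemma, applied to $y\mapsto\log R(o|y)$, gives $\sum_yq(y)R(o|y)\le e^{\eps^2/8}\prod_yR(o|y)^{q(y)}$. Summing over $o$ proves the upper bound. Duplicating a label and giving the copy zero mass shows that $c_K\ge c_2$.

For labels $\{0,1\}$, every $R$ equals binary randomized response followed by the channel $T(o|y)=(e^\eps R(o|y)-R(o|1-y))/(e^\eps-1)$; see also \cite{KOV}. Weighted geometric means are concave and homogeneous, so applying $T$ cannot decrease the sum in Definition \ref{defn:barrier}. For randomized response that sum is $(e^{\eps q(0)}+e^{\eps q(1)})/(1+e^\eps)$, whose minimum is $1/\cosh(\eps/2)$.
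\end{proof}

\begin{lem}[Relabeling distribution]\label{lem:r}
There is a map $r$ such that, for all label distributions $q_1,\dots,q_n$ and every $\eps$-Lipschitz $\phi:\CY^n\to\bbR$,
\[
\log\E_{\bv\sim r(q_1)\times\dots\times r(q_n)}\big[e^{\phi(\bv)}\big]\le n\,c_K(\eps)+\E_{\bv\sim q_1\times\dots\times q_n}[\phi(\bv)] .
\]
\end{lem}
\begin{proof}
Averaging over one coordinate preserves the Lipschitz property in the others, so by induction it suffices to treat $n=1$. The function $\phi\mapsto\log\E_re^\phi-\E_q\phi$ is convex and unchanged by adding constants. So it suffices to treat the vertices $\phi=\eps\mathbf 1_S$ of $[0,\eps]^K$, where $S\subseteq\CY$. Put $w_S(y)=\exp(\eps\mathbf 1_S(y)-\eps q(S))$. By the minimax theorem,
\[
V:=\min_r\max_S\sum_yr(y)w_S(y)=\max_\sigma\min_y\sum_S\sigma(S)w_S(y),
\]
where $\sigma$ ranges over distributions on sets. We must show that $\log V\le c_K(\eps)$.

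Take an optimal $\sigma$, and let $m_S=\min_yw_S(y)$. For each $y$ we have $\sum_S\sigma(S)m_S\le V\le\sum_S\sigma(S)w_S(y)$. Hence there are numbers $w'_S(y)\in[m_S,w_S(y)]$ with $\sum_S\sigma(S)w'_S(y)=V$. They lie in $[m_S,e^\eps m_S]$, so $R(S|y)=\sigma(S)w'_S(y)/V$ is an admissible randomizer on the support of $\sigma$. Since $\prod_yw_S(y)^{q(y)}=1$, we get $\sum_S\prod_yR(S|y)^{q(y)}\le1/V$, as required.
\end{proof}

\subsection{Private decoupling of the labels}

In this subsection the label vector is random, with an arbitrary law $\pi$ on $\CY^N$. Let $Z_\mu(\by)=\E_{\bq\sim\mu}[e^{-tL(\bq,\by)}]$, and let $\mu_\pi$ be a prior that maximizes $\E_\pi[\log Z_\mu(\by)]$. A maximizer exists because the vectors $Z_\mu$ form the convex hull of a compact subset of $(0,1]^{\CY^N}$, and this hull is compact.

Draw $\by\sim\pi$ and then $\bq\sim\rho_{\mu_\pi,\by}$. Let $\pi_\bq$ be the conditional law of $\by$ given $\bq$. We first show that no event of substantial probability moves the label marginals far from $\bq$.

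\begin{lem}[Stability of marginals]\label{lem:marginals}
Let $\bq$ be in the support of $\mu_\pi$, let $\pi_\bq(H)>0$, and let $p_i$ be the law of $y_i$ under $\pi_\bq(\cdot\,|H)$. Then
\[
\frac1N\sum_i\TV(p_i,q_i)^2\le\frac2t\log\frac1{\pi_\bq(H)} .
\]
\end{lem}
\begin{proof}
Write $Z=Z_{\mu_\pi}$. Moving $\mu_\pi$ toward the point mass at any predictor $\bq'$ cannot increase the objective. Taking the derivative gives
\[
\sum_\by\pi(\by)\frac{e^{-tL(\bq',\by)}}{Z(\by)}\le1 .
\]
The left side has average $1$ over $\bq'\sim\mu_\pi$, so equality holds on the support. Therefore $\pi_\bq(\by)=\pi(\by)e^{-tL(\bq,\by)}/Z(\by)$. The inequality for $\bq'=\bp=(p_1,\dots,p_N)$ now reads $\E_{\pi_\bq}[e^{t(L(\bq,\by)-L(\bp,\by))}]\le1$. Restricting to $H$ and applying Jensen's inequality,
\[
t\,\E_{\pi_\bq}[L(\bq,\by)-L(\bp,\by)\mid H]\le\log\frac1{\pi_\bq(H)} .
\]
Finally, by the definition of $\ell$ and Pinsker's inequality,
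\[
\E_{y\sim p_i}[\ell(q_i,y)-\ell(p_i,y)]=\KL(\bar p_i\|\bar q_i)\ge2\TV(\bar p_i,\bar q_i)^2=\tfrac12\TV(p_i,q_i)^2 .\qedhere
\]
\end{proof}

Now let $I=(i_1,\dots,i_n)$ be an independent uniformly random tuple of distinct indices, and write $\bq_I=q_{i_1}\times\dots\times q_{i_n}$. The test function in the next lemma may depend on all of $I$. This matters because $M$ may depend arbitrarily on the features it receives.

\begin{lem}[Decoupling]\label{lem:decouple}
Let $\phi:\CY^n\to\bbR$ be a random $w$-Lipschitz function that is conditionally independent of $\by$ given $(\bq,I)$. With probability at least $1-3\eta/4$,
\[
\phi(\by_I)\ge\E_{\bv\sim\bq_I}[\phi(\bv)]-ws .
\]
\end{lem}
\begin{proof}
Condition on $\bq$ throughout. Let $\beta=\eta/4$ and $\lambda=\sqrt{n\log(1/\beta)/2}$, so that $s=n\theta+2\lambda$. Let $H_j$ be the set of label vectors that agree with $\by$ at $i_1,\dots,i_j$. Let $p^{j}_i$ be the $i$th marginal of $\pi_\bq(\cdot\,|H_j)$, and put $T_j=\TV(p^{j-1}_{i_j},q_{i_j})$. We exclude three events, each of probability at most $\beta$.

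First, given $I$ there are $K^n$ possible values of $\by_I$. So with probability at least $1-\beta$ we have $\pi_\bq(H_n)\ge\beta K^{-n}$, and hence $\pi_\bq(H_j)\ge\beta K^{-n}$ for all $j$.

Second, let $T'_j=T_j$ if $\pi_\bq(H_{j-1})\ge\beta K^{-n}$, and let $T'_j=0$ otherwise. Reveal the pairs $(i_j,y_{i_j})$ one at a time. Given the past, $i_j$ is uniform on at least $N/2$ indices. By Cauchy--Schwarz and Lemma \ref{lem:marginals}, the conditional mean of $T'_j$ is at most
\[
\sqrt{\frac4t\log\frac{K^n}\beta}=\theta .
\]
Since $T'_j\in[0,1]$, we have $\sum_jT'_j\le n\theta+\lambda$ with probability at least $1-\beta$.

Third, condition on $I$ and $\phi$, which leaves the law of $\by$ unchanged, and reveal only the labels one at a time. Let
\[
\phi_j=\E_{\bv\sim\bq_I}[\phi(y_{i_1},\dots,y_{i_j},v_{j+1},\dots,v_n)] .
\]
Given the earlier labels, $\phi_j-\phi_{j-1}$ is a function of $y_{i_j}$ whose range has length at most $w$, and whose mean under $q_{i_j}$ is zero. The conditional law of $y_{i_j}$ is $p^{j-1}_{i_j}$, so the conditional mean is at least $-wT_j$. Hence $\phi_n-\phi_0\ge-w\sum_jT_j-w\lambda$ with probability at least $1-\beta$.

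Outside the three excluded events, $T_j=T'_j$ for all $j$, and $\phi_n-\phi_0\ge-w(n\theta+2\lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:privacy}}

\begin{proof}
The entries of $\bar q$ lie in $[\frac1{2K},\frac{K+1}{2K}]$, so
\begin{equation}\label{eq:range}
0\le\ell(q,y)\le\log(2K),\qquad|\ell(q,y)-\ell(q,y')|\le\tfrac12\log(K+1).
\end{equation}
Changing one label therefore changes each weight $e^{-tL(\bq,\by)}$, and also the normalizing constant, by a factor of at most $e^{\eps'/2}$. So line \ref{line:select} is $\eps'$-label private for every $\mu$. No other line reads labels.
\end{proof}

\subsection{Proof of Theorem \ref{thm:utility}}

\begin{proof}
Fix $\bx$, and take $r$ from Lemma \ref{lem:r}. Let $Q_{\bq,I}$ be the law of the output of Algorithm \ref{alg} given $(\bq,I)$. Define
\[
\Delta(\bq,I,\by)=\sup_B\left\{Q_{\bq,I}(B)-e^\Lambda\Pr[M(\bx_I,\by_I)\in B]\right\}\in[0,1],
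\]
and let $A(\mu,\by)=\E_{\bq\sim\rho_{\mu,\by}}\E_I[\Delta(\bq,I,\by)]$. It suffices to find $W_\bx$ with
\begin{equation}\label{eq:game}
\E_{\mu\sim W_\bx}[A(\mu,\by)]\le\eta\quad\text{for every }\by\in\CY^N .
\end{equation}

We first bound $\E_{\by\sim\pi}[A(\mu_\pi,\by)]$ for a given $\pi$. By label privacy, the finitely many laws $M(\bx_I,\bv)$ have positive densities $m_I(o|\bv)$ with respect to a common measure, such that $\bv\mapsto\log m_I(o|\bv)$ is $\eps$-Lipschitz for every $o$. By Lemma \ref{lem:r}, the density of $Q_{\bq,I}$ at $o$ is at most
\[
\exp\big(n\,c_K(\eps)+\E_{\bv\sim\bq_I}[\log m_I(o|\bv)]\big).
\]
This is at most $e^\Lambda m_I(o|\by_I)$ unless
\begin{equation}\label{eq:bad}
\log m_I(o|\by_I)<\E_{\bv\sim\bq_I}[\log m_I(o|\bv)]-\eps s .
\end{equation}
So $\Delta(\bq,I,\by)$ is at most the probability of \eqref{eq:bad} for $o\sim Q_{\bq,I}$. This $o$ is conditionally independent of $\by$ given $(\bq,I)$. Lemma \ref{lem:decouple} with $\phi=\log m_I(o|\cdot)$ gives $\E_{\by\sim\pi}[A(\mu_\pi,\by)]\le3\eta/4$.

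Fix a finite set $\Pi$ of laws on $\CY^N$ such that every law is within total variation $\eta/4$ of a member of $\Pi$. Consider the finite game with rows $\mu_\pi$ for $\pi\in\Pi$, columns $\by$, and cost $A\in[0,1]$. Against every distribution on columns, some row has expected cost at most $\eta$. The minimax theorem gives a distribution $W_\bx$ on rows that satisfies \eqref{eq:game}.

The game does not depend on the actual labels. Its entries are measurable in $\bx$, and so is its lexicographically first optimal strategy. Finally, \eqref{eq:utility} follows because $D\sim\CP^N$ implies $D_I\sim\CP^n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
Let $r(q)=q$ and $h=\eps+\sqrt{2\delta}$. Let $\Psi_I(\bv)\in L^2$ be the square root of the density of $M(\bx_I,\bv)$, taken with respect to a measure that dominates all these laws. Densities $m,m'$ of neighboring inputs satisfy $\max\{m,m'\}\le e^\eps\min\{m,m'\}+\xi$ for some $\xi\ge0$ with $\int\xi\le2\delta$. Hence
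\[
\|\sqrt m-\sqrt{m'}\|_2\le e^{\eps/2}-1+\sqrt{2\delta}\le h .
\]
So $g(\bv)=\|\Psi_I(\bv)-\E_{\bq_I}\Psi_I\|_2$ is $h$-Lipschitz. The Efron--Stein inequality, applied at each output and integrated, gives $\E_{\bq_I}g\le h\sqrt{n/2}$.

Total variation is at most the $L^2$ distance between square roots of densities. By convexity and the triangle inequality,
\[
\TV\big(Q_{\bq,I},M(\bx_I,\by_I)\big)\le\E_{\bq_I}g+g(\by_I).
\]
For $\by\sim\pi$ and the prior $\mu_\pi$, Lemma \ref{lem:decouple} with $\phi=-g$ bounds the right side by $h(\sqrt{2n}+s)$, except with probability $3\eta/4$. Now repeat the minimax argument with this total variation distance in place of $\Delta$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:amp}--\ref{cor:gap}}

\begin{proof}[Proof of Corollary \ref{cor:amp}]
Take $\theta=a/\eps$ and $\eta=4e^{-n\theta^2/2}$. If $\eta\ge1$ there is nothing to prove. Otherwise \eqref{eq:params} gives $t=n(4\theta^{-2}\log K+2)$, $s=2n\theta$ and $\Lambda=(c_K(\eps)+2a)n$. The stated $N$ is at least $2n$. Apply Theorems \ref{thm:privacy} and \ref{thm:utility} with $B=B_\CP$.
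\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
Suppose $\CE(\eps)>c_K(\eps)$ for some $\eps$. Then the hypothesis of Corollary \ref{cor:amp} holds for a fixed $a$ and infinitely many $n$. For those $n$ we get failure probability $e^{-\Omega(n)}$ from $O(n/\eps')$ examples, with constants that do not depend on $\eps'\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Let $\gamma_1$ be the infimum of those $\gamma\in(0,1]$ with $n_\gamma(\eps)=O(1/\eps)$, and define $\gamma_2$ in the same way with $O(1)$. The upper bounds hold by definition.

Suppose failure probability $\gamma$ is achieved along a sequence with $\eps n\to0$. Running these mechanisms on dummy labels gives $0$-label private mechanisms with failure probability at most $e^{\eps n}\gamma\to\gamma$. Hence $\gamma\ge\gamma_2$.

Suppose it is achieved along a sequence with $(\eps^2+\delta)n\to0$. Fix $\eta$ and take $\theta=n^{-1/2}$. For some member of the sequence, the bound in Theorem \ref{thm:approx} is at most $2\eta$. Fix that member, so that $n$ and $t$ are constants. By Theorem \ref{thm:privacy}, $n_{\gamma+2\eta}(\eps')=O(1/\eps')$. Since $\eta$ is arbitrary, $\gamma\ge\gamma_1$.
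\end{proof}

\section{Analysis of the restricted mechanisms}

\subsection{Proof of Theorem \ref{thm:models}}

We change how $\bq$ is selected. As in the proof of Theorem \ref{thm:utility}, it suffices to keep the expectation of $\Delta(\bq,I,\by)$ at $O(\eta)$. For a fixed dataset, write $d(\bq)=\E_I[\Delta(\bq,I,\by)]\in[0,1]$.

\begin{proof}[Proof of (a)]
After drawing $\mu$, draw $J=\lceil(2K)^{2t}/\eta^2\rceil$ predictors from it independently, and let $\hat\mu$ be their empirical distribution. Let $Z$ and $U$ be the means of $e^{-tL}$ and $e^{-tL}d$ under $\mu$, and let $\hat Z$ and $\hat U$ be their means under $\hat\mu$. Both functions take values in $[0,1]$. Also $Z\ge(2K)^{-t}$ and $\hat U\le\hat Z$. Therefore
\[
\E\left|\frac{\hat U}{\hat Z}-\frac UZ\right|\le\frac{\E|\hat U-U|+\E|\hat Z-Z|}Z\le\frac{(2K)^t}{\sqrt J}\le\eta .
\]
By \eqref{eq:game}, the expectation of $d$ under $\rho_{\hat\mu,\by}$ is at most $2\eta$.

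For each example $i$, form the table of values $\ell(q_i,y)$ over the $J$ predictors and $K$ labels, rounded down to multiples of $1/t$. Put examples with equal tables in the same cluster. There are at most $C_0=(1+t\log(2K))^{JK}$ clusters, and no label has been read. Release the label counts of each cluster with Laplace noise of scale $2/\eps'$, which is $\eps'$-label private.

By Markov's inequality, the noise has $\ell_1$ norm at most $2C_0K/(\eta\eps')$ with probability at least $1-\eta$. Take $N=\lceil2C_0Kt\log(2K)/(\eta\eps')\rceil$. On this event, the noisy counts and rounded tables give estimates $\hat L$ within $2/t$ of $L$ for all $J$ predictors. Select $\bq$ with probability proportional to $\hat\mu(\bq)e^{-t\hat L(\bq)}$. This probability is at most $e^4\rho_{\hat\mu,\by}(\bq)$, so the expectation of $d$ is at most $2e^4\eta+\eta$.
\end{proof}

\begin{proof}[Proof of (b)]
Randomized response reports $y'_i=y_i$ with probability $\kappa=\frac{e^{\eps'}-1}{e^{\eps'}-1+K}\ge\frac{\eps'}{K+1}$, and a uniform label otherwise. We debias the loss, as in \cite{EMSV}:
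\[
\hat L(\bq)=\frac1{\kappa N}\sum_i\Big(\ell(q_i,y'_i)-\frac{1-\kappa}K\sum_y\ell(q_i,y)\Big).
\]
Select $\bq$ from $\hat\rho\propto\mu e^{-t\hat L}$. Write $\rho=\rho_{\mu,\by}$ and $\zeta(\bq)=\hat L(\bq)-L(\bq,\by)$. By Jensen's inequality,
\[
\hat\rho(\bq)=\frac{\rho(\bq)e^{-t\zeta(\bq)}}{\E_\rho[e^{-t\zeta}]}\le\rho(\bq)\,e^{t(\E_\rho[\zeta]-\zeta(\bq))}.
\]
By \eqref{eq:range}, the exponent is a sum of $N$ independent centered terms, each with range at most $t\log(K+1)/(\kappa N)$. Hoeffding's lemma gives
\[
\E[\hat\rho(\bq)]\le\rho(\bq)\exp\Big(\frac{t^2\log^2(K+1)}{8\kappa^2N}\Big)\le e^{1/8}\rho(\bq).
\]
So the expectation of $d$ is at most $e^{1/8}\eta$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $N=\lceil nt\log(K+1)\rceil$, so that line \ref{line:select} is $(1/n)$-label private. Modify Algorithm \ref{alg} by drawing $I$ first and overwriting $\by_I$ with dummy labels. By group privacy, the probability of each $\bq$ given $(\mu,I)$ grows by a factor of at most $e$. So the expectation of $\Delta$, evaluated at the true labels, is at most $e\eta$. On i.i.d.\ data, this version can produce $\tilde\by$ from $n$ public unlabeled examples, placed at positions $I$, and a batch of $N-n$ labeled examples.

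It remains to privatize $\tilde\by$, for which we use subsampled randomized response \cite{CN}. Take $k=\lceil K^n/(\eta\eps')\rceil$ disjoint batches, and compute $\tilde\by$ from a uniformly chosen one. With probability $\eta$, replace it by a uniform element of $\CY^n$. Every value has probability at least $\eta K^{-n}$, and replacing one labeled example changes that probability by at most $1/k$. So $\tilde\by$ is $\eps'$-differentially private. Return the output of $M$ on the public features and $\tilde\by$. The additive error in \eqref{eq:utility} is at most $(e+1)\eta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:complete}}

\begin{proof}
The mechanisms in (ii) and (iii) are label private, so each property implies (i). Assume (i) and fix $\gamma$. Choose $\eta$ so that the additive error in Theorem \ref{thm:models} is at most $\gamma/2$. For small enough $\eps$, the choices $n=n_{\gamma/4}(\eps)=O(1/\eps)$ and $\theta=n^{-1/2}$ give $e^\Lambda\le2$. Fix such an $\eps$ and apply parts (a) and (c).
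\end{proof}

\section{Hardness results}

\subsection{Random labelings}

For Theorems \ref{thm:sharp} and \ref{thm:hierarchy}, the feature $x$ is uniform on $[0,1)$ and its label is $g(x)$. The task contains every $g$ that is constant on each of $G$ equal half-open cells, for some $G$. An answer includes a finite list of distinct points $u_1,\dots,u_m\in[0,1)$ and symbols $o_1,\dots,o_m$. Its \emph{score} is $\sum_j\psi(o_j,g(u_j))$, for a function $\psi$ specified by the task. Whether an answer is right depends only on the answer and its score.

Fix a label distribution $q$ and a mechanism on $N$ examples. In the \emph{ideal experiment}, the $N$ sample points receive independent labels from $q$, the mechanism answers, and each listed point outside the sample receives a fresh label from $q$. Compare this with drawing the $G$ values of $g$ independently from $q$. The two experiments can be coupled to agree unless two distinct points from the sample and the list share a cell. In the ideal experiment, the probability of this event tends to zero as $G\to\infty$, by dominated convergence. So the worst-case failure probability is at least the failure probability in the ideal experiment.

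\begin{lem}\label{lem:ideal}
Suppose each $\psi(o,\cdot)$ has mean zero under $q$ and range of length at most $w$. For an $\eps'$-label private mechanism in the ideal experiment, conditionally on the features and the answer, for every $\lambda>0$,
\[
\Pr\Big[\text{score}\ge\tfrac14w\eps'\min\{m,N\}+\lambda\Big]\le e^{-2\lambda^2/(mw^2)} .
\]
\end{lem}
\begin{proof}
Let $p$ be the law of one sample label given the features, the answer and all other labels. By Bayes' rule and privacy, $\log(p/q)$ has range of length at most $\eps'$ on the support of $q$; this observation appears in \cite{MMPRTV}. By Pinsker's inequality,
\[
4\TV(p,q)^2\le\KL(p\|q)+\KL(q\|p)=\sum_y(p(y)-q(y))\log\frac{p(y)}{q(y)}\le\eps'\TV(p,q).
\]
So $\TV(p,q)\le\eps'/4$. By convexity the same bound holds when we condition on only some of the other labels. Reveal the listed labels in order. Each term of the score has conditional mean at most $w\eps'/4$ if its point is in the sample, and zero otherwise. Apply Azuma--Hoeffding.
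\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Choose $(q,R)$ whose value $c$ in Definition \ref{defn:barrier} is at least $c_K(\eps)-a/2$. Let
\[
\psi(o,y)=\log R(o|y)-\sum_{y'}q(y')\log R(o|y') .
\]
An answer is right if $m\ge m_0:=8\eps^2a^{-2}\log(1/a)$ and its score is at least $am/2$.

For $n\ge m_0$, list all $n$ features with symbols $o_j\sim R(\cdot|y_j)$. This is $\eps$-label private. For every label $y$ we have $\E_{o\sim R(\cdot|y)}[e^{-\psi(o,y)}]=e^{-c}$. By Markov's inequality, the score is below $an/2$ with probability at most $e^{an/2-cn}\le e^{-(c_K(\eps)-a)n}$.

For $\eps'\le a/\eps$, apply Lemma \ref{lem:ideal} with $w=\eps$ and $\lambda=am/4$. Whatever $N$ is, the answer is right with probability at most $e^{-a^2m_0/(8\eps^2)}=a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hierarchy}}

\begin{proof}
Labels and symbols are $\pm1$, $q$ is uniform, and $\psi(o,y)=oy$. An answer also names a number $\alpha\in(0,1]$. It is right if $m\ge f(\alpha)$ and its score is at least $\alpha m$.

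For the upper bound, name $\alpha=\eps/4$ and list all $n$ features, applying randomized response to their labels. Each term of the score has mean $\tanh(\eps/2)\ge\eps/4+\eps/5$. If $n\ge f(\eps/4)$, the failure probability is therefore at most $e^{-\eps^2n/50}$.

For the lower bound, let $N\le f(\eps)$ and consider an answer with $m\ge f(\alpha)$. We claim that $\eps\min\{m,N\}\le\alpha m$. This is clear if $\alpha\ge\eps$. Otherwise $\alpha m\ge\alpha f(\alpha)\ge\eps f(\eps)\ge\eps N$. Lemma \ref{lem:ideal} with $w=2$ and $\lambda=\alpha m/2$ now shows that the answer is right with probability at most $e^{-\alpha^2m/8}\le1/e<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:infinite}}

\begin{proof}
An instance consists of a partition of $[0,1)$ into $G$ equal cells, a bit $H(S)$ for every nonempty set $S$ of cells, and a real polynomial $F$. To draw an example, draw $u$ uniformly from $[0,1)$. The feature is $(u,F(u))$. The label consists of $G$ and the table of all bits $H(S)$ for which $S$ contains the cell of $u$.

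An answer is a list of $m\ge1$ distinct points of $[0,1)\times\bbR$ and a bit. It is right if all the points lie on the graph of $F$ and the bit equals $H(S)$, where $S$ is the set of cells of the first $k(m)$ points.

For the upper bound, list all $n$ features. Each of the first $k(n)$ labels votes for the relevant entry of its table, or for $0$ if it has none. Output each bit with probability proportional to $\exp(\frac\eps2\cdot\text{votes})$. This is $\eps$-label private, and it fails with probability at most $e^{-\eps k(n)/2}$.

For the lower bound, draw $H$ uniformly, and let $F$ have degree $n$ and independent Gaussian coefficients. Given $n$ examples, the value of $F$ at any new point is a nondegenerate Gaussian. So an answer with $m>n$ is almost surely wrong.

Condition on $F$ and the features, and assume that the features lie in distinct cells. Fix $S$ with $|S|\le k(n)$. Flipping $H(S)$ preserves the law of $H$ and changes at most $k(n)$ labels. It also turns every right answer with cell set $S$ into a wrong one. By group privacy,
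\[
\Pr[\text{right, with cell set }S]\le e^{\eps k(n)}\Pr[\text{wrong, with cell set }S].
\]
Summing over $S$ shows that the conditional failure probability is at least $1/(1+e^{\eps k(n)})$. The features lie in distinct cells with probability tending to one as $G\to\infty$, which completes the proof.
\end{proof}

\end{document}
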